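\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Limits of Private Compressed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zhou, Lafferty and Wasserman showed that a sparse linear model in $p\gg n$ variables can be recovered from $m\ll n$ random linear combinations of $n$ records. They proposed publishing such combinations to protect privacy. We determine how far this proposal can go under differential privacy. In a mask $D\mapsto\Phi D+\Delta$ we allow the two matrices to be secret and to have any joint law, asking only that $\Phi$ have polynomially bounded integer entries or singular values in a polynomial range. For Gaussian designs with unknown covariance, the smallest coefficient that can be selected from an $(\ve,\delta)$-private mask with $m\le n\ve^2$ rows is $m^{-1/2}+p/(n\ve)$, up to logarithmic factors. No private mask with $m\le n$ is sparsistent or persistent once $p\gg n\log n$, even with two relevant variables. The obstacle is compression itself, since masks of unrestricted size can simulate a trusted curator. When the covariates are known to be uncorrelated, we find the optimal rate over all orthogonal projections and all noise laws. The largest feasible dimension is then $n\sqrt m+mn^{2/3}$, up to logarithmic factors.

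\medskip\noindent{\bf Keywords:} Sparsity, high dimensional regression, matrix masking, differential privacy, minimax lower bounds, Fisher information.
\end{abstract}

\section{Introduction}

A curator who cannot publish a confidential table may hope to publish a few random averages of its rows. The averages take little space, can be accumulated as records arrive, and can be analyzed much like ordinary data. \citet{ZLW07} proved that they suffice for sparse regression, even when variables far outnumber records. In this paper we ask whether they can also protect each individual in the table.

To fix notation, let $D=[X,Y]$ be an $n\times(p+1)$ matrix whose rows contain $p$ covariates and a response. The curator releases
\begin{equation}\label{eq:mask}
Z=\Phi D+\Delta,
\end{equation}
where the $m\times n$ matrix $\Phi$ and the noise $\Delta$ are drawn without looking at the data. For Gaussian $\Phi$ and $\Delta=0$, \citet{ZLW07} showed that the lasso finds the $s$ relevant variables from about $s^2\log(np)$ rows. They measured privacy by the mutual information per entry of the data matrix. They observed that this average guarantee is weaker than differential privacy, and suggested that additive noise might strengthen it while preserving sparse recovery.

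An analysis of Gaussian noise cannot settle the matter. The noise may be correlated across entries, may have a random covariance, and may depend on the secret matrix $\Phi$. We will see that such freedom can help a great deal. Our lower bounds therefore place no restriction on the noise. In the following informal statements, $\rho$ is the size of the smallest nonzero regression coefficient, and logarithmic factors are suppressed.

\medskip
{\bf Impossibility (Theorem~\ref{thm:lower}):}
{\sl Let $(\Phi,\Delta)$ have any joint law, with $\Phi$ of precision $O(\log n)$ and $m\le n\ve^2$. If \eqref{eq:mask} is $(\ve,\delta)$-differentially private with $\delta\le1/(np)$, and the relevant variables can be recovered from it, then
\begin{equation}\label{eq:rate}
\rho\;\gtrsim\;\frac1{\sqrt m}+\frac{p}{n\ve}.
\end{equation}
This holds already for incoherent designs with at most two relevant variables.}

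\medskip
{\bf Optimality (Theorem~\ref{thm:upper}):}
{\sl Under condition \eqref{eq:rate}, a private Gaussian mask permits recovery in polynomial time, at every sparsity level.}

\medskip
An unrestricted curator can select variables privately from a number of records polylogarithmic in $p$. So can a mask, if it may have arbitrarily many rows (Proposition~\ref{prop:universal}). Thus any two of compression, privacy and high dimensionality can be had from a mask, but not all three.

The difficulty behind \eqref{eq:rate} is confounding: to decide whether a variable is relevant, one must know how it is correlated with the others. Our last result removes this difficulty, and a different law appears.

\medskip
{\bf Uncorrelated designs (Theorem~\ref{thm:iso}):}
{\sl Suppose that the covariates are known to be independent standard Gaussians, and $m\le\min(p,n\ve)$. Over all private masks with $\Phi\Phi^T=I$, the smallest recoverable signal is given by
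\[
\rho^2\;\asymp\;\frac1m+\frac{p}{n\ve\sqrt m+m(n\ve)^{2/3}}.
\]}

For fixed $\ve$ and $\rho$, the dimension can now reach $n^{5/3}$ and no further. The rate changes at $m=(n\ve)^{2/3}$. Beyond that point our optimal mask uses noise with a secret random covariance.

Section~\ref{sec:background} discusses earlier work. Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:iso} present the three results in turn. Proofs of the supporting statements are gathered in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} describes what remains open.

\section{Background and Related Work}\label{sec:background}

\subsection{Private Sparse Regression}

Differential privacy \citep{DMNS06} is compatible with high dimensional regression when the curator may compute arbitrary functions of the data. \citet{TS13} obtained private variable selection from the stability of the lasso. \citet{CWZ21} studied minimax rates of estimation, and \citet{GC26} study minimax support recovery. In these results the required sample size depends on $p$ only through logarithms. Polynomial dependence on $p$ does arise for other sparse problems, including covariance estimation \citep{KPST26}.

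\subsection{Matrix Masking}

Releases of the form \eqref{eq:mask} are instances of matrix masking \citep{DP91}, which includes subsampling, noise addition and random rotation \citep{TFT08}. \citet{ZLiW09} and \citet{BBDS12} showed that Gaussian projections can be differentially private. \citet{She17} and \citet{Lev26} developed this approach for least squares. That work analyzes particular masks, and the privacy argument in Section~\ref{sec:upper} is essentially theirs. We know of no earlier converse for sparse regression that covers all laws of $(\Phi,\Delta)$.

The mask of Section~\ref{sec:iso} combines a secret projection with two familiar devices: random projection of the variables \citep{KKMM13} and symmetric Gaussian perturbation of a covariance matrix \citep{DTTZ14}. Proposition~\ref{prop:universal} adapts the affine encodings of \citet{AIK14} to real data.

\subsection{Lower Bounds}

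The closest lower bounds are those of \citet{CU21}, who showed that selection problems need a sample size polynomial in the number of candidates under pan-privacy and robust shuffle privacy. \citet{Zha26} study sparse linear models under shuffling. If $\Delta$ and the columns of $\Phi$ are mutually independent, then \eqref{eq:mask} is a running sum with fresh randomness for each record, and arguments of the Cheu--Ullman type apply. They do not apply to a general mask, in which all records share one secret. Indeed, by Proposition~\ref{prop:universal} their conclusion is false for general masks of unrestricted size.

Our proofs end with a correlation bound of the fingerprinting type \citep{BUV14,DSSUV15,KMS22}. The new steps lead up to that bound. In Section~\ref{sec:lower} we show that a short hint lets an observer run $\binom p2$ different experiments on a single release. In Section~\ref{sec:iso} we compare first and second order Fisher information along the heat flow.

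\section{Private Compression is Not Sparsistent in High Dimensions}\label{sec:lower}

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $n$ exceeds an absolute constant. We take $p\ge2$, $0<\ve\le1$ and $0<\delta\le1/(2n)$, and write
\[
L=\log(np/\delta),\qquad R=10\sqrt{\log(np)}.
\]
For a matrix $A$, the $j$th column is $A_j$. The operator norm, Frobenius norm and largest absolute row sum are $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$.

\begin{definition}[Private mask]
A \emph{mask} is a random triple $(\Phi,\Delta,\Pi)$ with arbitrary joint law, independent of the data. Here $\Phi$ is $m\times n$, $\Delta$ is $m\times(p+1)$, and $\Pi$ is any side information that the curator publishes. The \emph{release} is $Z(D)=(\Phi D+\Delta,\Pi)$. The mask is \emph{$(\ve,\delta)$-private} if
\[
\mathbb P(Z(D)\in A)\le e^\ve\,\mathbb P(Z(D')\in A)+\delta
\]
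for all events $A$ and all $D,D'$ with entries in $[-R,R]$ that differ in one row.
\end{definition}

All the Gaussian data matrices below lie in this box except with probability $(np)^{-10}$. Clipping entries to $[-R,R]$ extends privacy to all inputs.

\begin{definition}[Precision]\label{def:precision}
A mask has \emph{precision $b$} if, for some constant $u>0$, one of the following events has probability at least $0.99$:
\begin{enumerate}
\item[(a)] the entries of $\Phi/u$ are integers of absolute value at most $2^b$;
\item[(b)] all $m$ singular values of $\Phi/u$ lie in $[1,2^b]$.
\end{enumerate}
\end{definition}

Sign matrices, sampling matrices and orthogonal projections have $b=0$. A Gaussian matrix with $m\le n$ has $b=O(\log n)$.

\begin{definition}[Regression models]
Let $\G(\rho)$ be the class of centered Gaussian laws of a record $(x,y)$ with the following properties. The joint covariance $\Omega$ has eigenvalues in $[1/3,3]$. With $\Sigma=\E xx^T$, $\beta=\Sigma^{-1}\E xy$ and $S=\operatorname{supp}(\beta)$,
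\[
|\beta_j|\ge\rho\ \ (j\in S),\qquad \|\Sigma_{S^cS}\|_\infty\le\tfrac14,\qquad \|\Sigma_{SS}-I\|_\infty\le\tfrac12.
\]
A mask \emph{permits recovery} on a class if some procedure, given the release of $n$ independent records, returns $S$ with probability at least $2/3$ under every law in the class.
\end{definition}

The last two inequalities are a population form of the $S$-incoherence condition of \citet{ZLW07}. The eigenvalue bounds give $\|\beta\|_2\le3$, and hence $|S|\le9/\rho^2$. We may therefore always assume $\rho\le3$.

\begin{theorem}\label{thm:lower}
Let $\rho\le1/35$. Suppose that a mask with $m$ rows and precision $b$ permits recovery on the laws in $\G(\rho)$ with $|S|\le2$. Put $K=m(b+\log n)$. Then $\rho\ge c/\sqrt m$, and the following hold.
\begin{enumerate}
\item[(i)] If $G$ is an $n\times(p+1)$ standard Gaussian matrix, then
\[
I(G;Z(G))+K\;\ge\;c\min\Big\{\frac p\rho,\ \frac{p^2}{n\rho^2}\Big\}.
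\]
\item[(ii)] If the mask is $(\ve,\delta)$-private, then
\[
\min\Big\{p,\frac1{n\delta}\Big\}\;\le\;C\rho\,\big(n\ve+\sqrt{nK}+K\big).
\]
\end{enumerate}
The same conclusions hold if, in place of recovering $S$, one can find a linear predictor with excess risk less than $\rho^2/4$, with probability at least $2/3$.
\end{theorem}

Suppose that $b=O(\log n)$. If $m\le n\ve^2$ and $\delta\le1/(np)$, part (ii) gives $\rho\gtrsim p/(n\ve\log n)$, which proves \eqref{eq:rate}. If we assume only $m\le n$ and $\delta\le n^{-3}$, it gives $p=O(n\log n)$. All laws in the proof have $\|\beta\|_1\le1$. So for $p\gg n\log n$ persistence also fails: the excess risk cannot tend to zero uniformly, even over the unit $\ell_1$ ball.

\subsection{Outline of Proof for Theorem~\ref{thm:lower}}

For each pair $j<k$ we construct two laws that differ only in the covariance of $x_j$ and $x_k$. Variable $k$ is relevant under exactly one of them. A recovery procedure must therefore be sensitive to $\ip{X_j}{X_k}$ whenever the response depends on $x_j$.

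For an unrestricted curator this costs little, since the response shows which few inner products need to be examined. A mask, however, is additive. The two laws can be produced from pure noise $G$ by changing only three columns. An observer who knows $V=\Phi W$, for one random $n\times3$ matrix $W$, can make this change \emph{after} the release. The same $V$ works for every pair. From one release and this hint, the observer obtains information on all $\binom p2$ inner products.

The hint has only $3m$ entries, so it adds $O(K)$ nats to what the release reveals. Privacy limits the release to about $n\ve^2$ nats. Together these are too little.

\subsection{Interpolation and Information Bounds}

The proof uses three lemmas, established in Section~\ref{sec:lemmas}. The first expresses sensitivity to a covariance through an isotropic part of the data.

\begin{lemma}\label{lem:interp}
Let $j\ne k$, and suppose that $\Omega_\theta=\Omega_0+\theta(e_je_k^T+e_ke_j^T)\succeq tI$ with $t>0$. Let $G$ have independent $N(0,t)$ entries, and let $E_\theta$ be independent of $G$ with independent $N(0,\Omega_\theta-tI)$ rows. For every bounded measurable $\Psi$,
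\[
\frac{d}{d\theta}\E\Psi(G+E_\theta)=t^{-2}\,\E\big[\ip{G_j}{G_k}\Psi(G+E_\theta)\big].
\]
If $t=1$, $G$ has $n$ rows and $|\Psi|\le1$, then $E\mapsto\E[\ip{G_j}{G_k}\Psi(G+E)]$ is $(\sqrt n+2)$-Lipschitz in Frobenius norm.
\end{lemma}

The next two are variants of known bounds; see \citet{CY16} and \citet{XR17}. We write $\mathcal H$ for Shannon entropy.

\begin{lemma}\label{lem:dpmi}
Let $\xi_1,\dots,\xi_n$ be independent with finite ranges, and let $Z$ be an $(\ve,\delta)$-private function of them. Then
\[
I(\xi;Z)\le Cn\ve^2+2\delta\sum_i(\mathcal H(\xi_i)+1).
\]
\end{lemma}

\begin{lemma}\label{lem:corr}
Let $\bar G$ be an $n\times d$ matrix of independent centered entries whose subgaussian norms are bounded by an absolute constant. Let $M$ be a random symmetric matrix with zero diagonal and $\|M\|_F\le d$. If $\iota=I(\bar G;M)$, then
\[
\E\ip M{\bar G^T\bar G}\le Cd\,(\sqrt{n\iota}+\iota).
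\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $2\le d\le p$. We will use pairs among the first $d$ variables.

\paragraph{The hard laws.}
Put $\theta_0=7\rho\le1/5$. For $0\le\theta\le\theta_0$ let
\[
A_\theta=\begin{pmatrix}1/4&\theta&1/4\\ \theta&1/4&0\\ 1/4&0&1\end{pmatrix}^{1/2}.
\]
The matrix under the root is positive definite because $\theta^2<3/64$, and its norm is at most $5/4$. For $j<k\le d$, let $A_\theta^{jk}$ be the $3\times(p+1)$ matrix having the columns of $A_\theta$ in positions $j,k,p+1$ and zeros elsewhere. Let $P_\theta^{jk}$ be the centered Gaussian law with covariance $I+(A_\theta^{jk})^TA_\theta^{jk}$. Its regression vector is supported in $\{j,k\}$, with
\[
(\beta_j,\beta_k)=\frac{(5/16,\,-\theta/4)}{25/16-\theta^2}.
\]
Thus $\beta_j\ge1/5$, while $\beta_k=0$ at $\theta=0$ and $|\beta_k|\ge\rho$ at $\theta=\theta_0$. At both endpoints $\Sigma_{S^cS}=0$ and $\|\Sigma_{SS}-I\|_\infty\le9/20$, so both laws belong to $\G(\rho)$.

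Let $\psi_k(z)$ be the probability that the procedure selects $k$ on release $z$. For a prediction procedure, use the probability that $|\hat\beta_k|\ge\rho/2$; this works because $\Sigma\succeq I$ makes the excess risk at least $\|\hat\beta-\beta\|_2^2$. In either case
\begin{equation}\label{eq:gap}
\E_{\theta_0}^{jk}\psi_k(Z)-\E_0^{jk}\psi_k(Z)\ge1/3.
\end{equation}

Given the mask, express the rows of $\Phi$ in an orthonormal basis of their span. By Gaussian invariance, the release is a function of at most $m$ independent records. The Kullback--Leibler divergence between the two endpoint releases is therefore at most $Cm\rho^2$. Pinsker's inequality and \eqref{eq:gap} give $\rho\ge c/\sqrt m$.

Now condition on the event $\mathcal E$ of Definition~\ref{def:precision}. The mask remains independent of the data, and \eqref{eq:gap} still holds with $0.3$ in place of $1/3$.

\paragraph{One hint for all pairs.}
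Let $G$ and $W$ be standard Gaussian matrices of sizes $n\times(p+1)$ and $n\times3$. Let $\Theta$ be uniform on $[0,\theta_0]$. Take these independent of each other and of the mask. Put $V=\Phi W$, and define a $d\times d$ matrix with zero diagonal by
\[
M_{jk}=M_{kj}=\psi_k\big(\Phi G+\Delta+VA_\Theta^{jk},\ \Pi\big),\qquad j<k.
\]
Then $M$ is a function of $(Z(G),V,\Theta)$, and $\|M\|_F\le d$. Given $\Theta=\theta$, the argument of $\psi_k$ is $Z(G+WA_\theta^{jk})$, the release of a sample from $P_\theta^{jk}$. Apply Lemma~\ref{lem:interp} with $t=1$ and $\Psi(D)=\E\psi_k(Z(D))$, and average over $\theta$. This gives
\begin{equation}\label{eq:sens}
\E\big[M_{jk}\ip{G_j}{G_k}\big]\ge\frac{0.3}{\theta_0}\ge\frac1{24\rho}.
\end{equation}

\paragraph{Rounding.}
Let $h=c_0/n$ for a small constant $c_0$. A bar denotes rounding to the nearest point of $h\mathbb Z\cap[-1/h,1/h]$. For a standard Gaussian variable the rounding error has second moment at most $h^2$. We make three changes in \eqref{eq:sens}.

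First, in case (a) of Definition~\ref{def:precision}, we use the hint $V=\Phi\bar W$. By the Lipschitz bound in Lemma~\ref{lem:interp}, this changes the left side by at most $Cnh$. Second, we replace $\ip{G_j}{G_k}$ by $\ip{\bar G_j}{\bar G_k}$, at a cost of at most $Cnh$. Third, when proving (ii), we compute $M$ from the release of $G$ clipped to $[-R,R]$. By Cauchy--Schwarz this costs at most $C\sqrt n(np)^{-5}$.

For small $c_0$ the total cost is below $1/2$, which is less than $1/(48\rho)$. Let $\bar G$ now denote just the first $d$ rounded columns. Summing over pairs and applying Lemma~\ref{lem:corr},
\[
\frac{d(d-1)}{48\rho}\le\E\ip M{\bar G^T\bar G}\le Cd(\sqrt{n\iota}+\iota),\qquad\iota=I(\bar G;M).
\]
Hence
\begin{equation}\label{eq:dbound}
d\le C\rho(\sqrt{n\iota}+\iota).
\end{equation}

\paragraph{The information in the hint.}
Write $Z$ for the release used in computing $M$. Given $\Phi$, the hint $V$ is independent of $(\bar G,Z)$. Therefore
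\[
\iota\le I(\bar G;Z,V)\le I(\bar G;Z)+I(\bar G,Z;V)\le I(\bar G;Z)+I(\Phi;V).
\]
In case (a), the $3m$ entries of $V/(uh)$ are integers of absolute value at most $n2^bh^{-2}$. So $I(\Phi;V)\le\mathcal H(V)\le CK$. In case (b), $V$ is conditionally Gaussian with covariance between $u^2I$ and $4^bu^2I$. The Gaussian maximum entropy bound gives $I(\Phi;V)\le3mb\log2$.

These quantities are conditional on $\mathcal E$. Since $\mathcal E$ is independent of $\bar G$, the conditional value of $I(\bar G;Z)$ is at most $(\iota_0+\log2)/0.99$, where $\iota_0$ is its unconditional value. Thus $\iota\le C(\iota_0+K)$.

For (i), take $d=p$ and use $\iota_0\le I(G;Z(G))$ in \eqref{eq:dbound}.

For (ii), take $d=\min\{p,\lfloor1/(n\delta)\rfloor\}$. Given $\bar G$, the rows of $G$ are independent, and the law of each depends only on the corresponding row of $\bar G$. So the clipped release is an $(\ve,\delta)$-private function of the rows of $\bar G$. Lemma~\ref{lem:dpmi} gives
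\[
\iota_0\le Cn\ve^2+Cn\delta d\log n\le C(n\ve^2+K).
\]
Substitution in \eqref{eq:dbound} completes the proof.\qed

\begin{remark}
The same proof covers releases $\Phi DB+\Delta$ whose right factor $B$ is published, since the observer can then add $VA_\Theta^{jk}B$. Reducing the number of variables by a public projection does not avoid the bound.
\end{remark}

\subsection{The Role of Compression}

The dependence of Theorem~\ref{thm:lower} on the size of the mask cannot be removed.

\begin{proposition}\label{prop:universal}
Let $\mathcal A$ be an $(\ve,\delta)$-private procedure with finitely many outputs, whose output probabilities are continuous in $D\in[-R,R]^{n\times(p+1)}$. For every $\eta>0$ there are an $(\ve,\delta+4\eta)$-private mask and a decoder such that, for every $D$ in the box, the decoded release is within total variation distance $\eta$ of $\mathcal A(D)$.
\end{proposition}

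The proof is in Section~\ref{sec:universal}. Continuity can be arranged by adding very small Gaussian noise to the data and clipping. This preserves privacy and has an arbitrarily small effect on the success probability over $\G(\rho)$. In particular, masks of unrestricted size can run the high dimensional selection procedures of \citet{TS13}.

\section{A Gaussian Mask is Optimal}\label{sec:upper}

We now match \eqref{eq:rate}. The mask is a block diagonal version of the affine mask proposed by \citet{ZLW07}. The estimator is iterative soft thresholding, applied to covariance matrices corrected for the noise as in \citet{LW12}.

\begin{theorem}\label{thm:upper}
Suppose that $m\le n$ and
\[
\rho\ge CL^4\Big(\frac1{\sqrt m}+\frac p{n\ve}\Big).
\]
There is an $(\ve,\delta)$-private mask, with at most $m$ rows and precision $O(1)$, from which $\operatorname{sgn}(\beta)$ can be recovered in polynomial time with probability at least $1-1/n$, under every law in $\G(\rho)$.
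\end{theorem}

For privacy calculations, write $P\approx Q$ if $P(A)\le e^{\ve/10}Q(A)+Ce^{-L}$ for all $A$, and likewise with $P$ and $Q$ exchanged. This relation is preserved by post-processing and by averaging over a common conditioning variable. Events of probability $O(e^{-L})$ may be ignored. Since $e^{-L}=\delta/(np)$, a chain of at most ten such relations implies the $(\ve,\delta)$ inequality.

\begin{lemma}\label{lem:gauss}
Let $\Gamma\succeq\lambda I$ with $\lambda>0$. If $\|\Gamma'-\Gamma\|_F\le c\lambda\ve/L$, then $N(0,\Gamma')\approx N(0,\Gamma)$. If $\|\mu\|_2\le c\sqrt\lambda\,\ve/L$, then $N(\mu,\Gamma)\approx N(0,\Gamma)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $T=\lceil4\log n\rceil$, $n'=\lfloor n/T\rfloor$ and $m'=\lfloor m/(2T)\rfloor$. Since $\rho\le3$, the hypothesis gives $m'\ge CL$. Form $T$ disjoint blocks $D^{(0)},\dots,D^{(T-1)}$ of $n'$ records, and release
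\[
Z^{(t)}=\Phi^{(t)}D^{(t)}+\Delta^{(t)}.
\]
Each $\Phi^{(t)}$ has $m'$ rows and independent $N(0,1/n')$ entries. The noise entries are independent $N(0,\gamma^2)$, where $\gamma^2=CL^2p\sqrt{m'}/(n'\ve)$. As $m'\le n'/2$, standard bounds on Gaussian singular values give precision $O(1)$.

Given the data, $Z^{(t)}$ is Gaussian with covariance $I_{m'}\otimes(\gamma^2I+D^{(t)T}D^{(t)}/n')$. Changing a record affects one block, and changes this covariance by at most $2\sqrt{m'}(p+1)R^2/n'$ in Frobenius norm. Lemma~\ref{lem:gauss} proves privacy.

Set $\hat\Omega_t=Z^{(t)T}Z^{(t)}/m'-\gamma^2I$. Apply Bernstein's inequality first to the records and then, given the records, to the released rows. For fixed $v,w$, with probability at least $1-e^{-3L}$,
\begin{equation}\label{eq:conc}
|w^T(\hat\Omega_t-\Omega)v|\le\zeta\|w\|_2\|v\|_2,\qquad\zeta=C(1+\gamma^2)\sqrt{L/m'}.
\end{equation}
The hypothesis ensures that $\zeta\le\rho/200$.

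Let $\nu=11\zeta$, $a_0=3$ and $a_{t+1}=\frac34a_t+2\nu$. Start from $\beta^0=0$. Obtain $\beta^{t+1}$ by soft thresholding the vector
\[
\beta^t+(\hat\Omega_tv_t)_{1,\dots,p},\qquad v_t=(-\beta^t,1),
\]
at level $a_t/4+\nu$. We show by induction that
\[
\operatorname{supp}(\beta^t)\subseteq S,\qquad\|\beta^t-\beta\|_\infty\le a_t,\qquad\|\beta^t\|_2\le10.
\]
The vector $v_t$ is independent of block $t$. So, except with probability $Tpe^{-3L}\le1/n$, \eqref{eq:conc} holds for $v=v_t$ and $w=e_1,\dots,e_p$ at every step. The vector being thresholded is then
\[
\beta+(I-\Sigma)(\beta^t-\beta)+\xi,\qquad\|\xi\|_\infty\le\nu.
\]
Off $S$, its entries are at most $a_t/4+\nu$ in magnitude and are set to zero. On $S$, the error after thresholding is at most $a_t/2+\nu+a_t/4+\nu=a_{t+1}$. Finally, symmetry gives $\|I-\Sigma_{SS}\|\le1/2$, so
\[
\|\beta^{t+1}\|_2\le\tfrac12\|\beta^t\|_2+\tfrac32\|\beta\|_2+\nu\sqrt{|S|}\le5+4.5+33\zeta/\rho\le10.
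\]
This completes the induction. Since $a_T\le3(3/4)^T+8\nu<\rho$, the vector $\beta^T$ has the correct signs.
\end{proof}

\section{Uncorrelated Designs}\label{sec:iso}

Let $\G_0(\rho)$ be the subclass of $\G(\rho)$ with $\Sigma=I$. Call a mask a \emph{projection mask} if $\Phi\Phi^T=I_m$. Apart from this constraint, the joint law of $(\Phi,\Delta,\Pi)$ remains arbitrary. Random rotations, shuffles, subsamples and subsampled orthogonal transforms are all included.

\begin{theorem}\label{thm:iso}
Let $m\le\min(p,n\ve)$, and put $r_*=n\ve/\sqrt m+(n\ve)^{2/3}$.
\begin{enumerate}
\item[(a)] Let $\rho\le1/2$ and $\delta\le(np)^{-4}$. If an $(\ve,\delta)$-private projection mask with $m$ rows permits recovery on $\G_0(\rho)$, then
\[
\rho^2\ge\frac cm\Big(1+\frac p{r_*}\Big).
\]
\item[(b)] If $\rho^2\ge CL^6(1+p/r_*)/m$, then some $(\ve,\delta)$-private projection mask with at most $m$ rows permits recovery on $\G_0(\rho)$, in polynomial time and with probability at least $1-1/n$.
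\end{enumerate}
\end{theorem}

One can read $r_*$ as the number of columns that a private projection can carry at constant signal to noise ratio.

\subsection{Fisher Information Along the Heat Flow}

Let $G$ be $n\times p$ standard Gaussian. For a projection mask, $U=\Phi G$ is standard Gaussian and independent of $(\Phi,\Delta,\Pi)$. Write $\Delta=[\Delta_X,\Delta_Y]$. For $t\in[1/4,1/2]$, the release of the data $[\sqrt t\,G,0]$ is
\[
Z_t=(\sqrt t\,U+\Delta_X,\ \Delta_Y,\ \Pi).
\]
Let $f=f_t$ be the density on $\R^{m\times p}$ of the first component, given the other two. It solves the heat equation $\partial_tf=\frac12\sum_{a,j}\partial_{aj}^2f$. Define
\[
q(t)=\E\|\nabla\log f\|_F^2,\qquad Q_{jk}=\frac1f\sum_{a=1}^m\partial_{aj}\partial_{ak}f.
\]
Functions are evaluated at $Z_t$, and expectations include the conditioning variables. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:scores}
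\nabla\log f=-t^{-1/2}\,\E[U\mid Z_t],\qquad Q=t^{-1}\,\E[U^TU-mI\mid Z_t].
\end{equation}

Recovery forces $q$ to be large. Privacy does not bound $q$ directly, because a secret $\Phi$ hides the connection between $U$ and any one record. It does bound the second order score $Q$.

\begin{lemma}\label{lem:score}
Under the hypotheses of Theorem~\ref{thm:iso}(a), $\E\|Q\|_F^2\le C(n\ve)^2$ for every $t\in[1/4,1/2]$.
\end{lemma}

The following inequality connects the two scores, whatever the law of the noise.

\begin{proposition}\label{prop:heat}
If $\E\|Q\|_F^2\le\sigma^2$ for all $t\in[1/4,1/2]$, where $\sigma\ge1$, then
\[
q(1/2)\le C\big(\sigma\sqrt m+m\sigma^{2/3}\big).
\]
\end{proposition}

\begin{proof}
Put $\ell=\log f$. Every derivative of $\ell$ is a polynomial in ratios $\partial^\alpha f/f$. Each ratio is, up to a power of $t$, a conditional expectation of a Hermite polynomial in $U$. All these quantities therefore have moments of every order, bounded uniformly in the noise law. If $F$ is a polynomial in them, then $Ff$ and its gradient are integrable. So integration by parts produces no boundary terms.

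Let subscripts $1,2,3,4$ denote any four coordinate derivatives. Integration by parts gives $\E[\ell_{123}\ell_4]=\E[\ell_{124}\ell_3]=-\E\ell_{1234}$, and hence
\begin{align*}
\E\Big[\frac{f_{12}}f\,\ell_3\ell_4\Big]&=\E(\ell_3\ell_4)_{12}=\E[\ell_{13}\ell_{24}+\ell_{14}\ell_{23}]-2\E\ell_{1234},\\
\E\Big[\frac{f_{12}}f\,\ell_{34}\Big]&=\E\ell_{1234}.
\end{align*}
Add twice the second line to the first, and use $f_{34}/f=\ell_3\ell_4+\ell_{34}$. The fourth derivatives cancel:
\begin{equation}\label{eq:four}
\E\Big[\frac{f_{12}}f\Big(\frac{f_{34}}f+\ell_{34}\Big)\Big]=\E[\ell_{13}\ell_{24}+\ell_{14}\ell_{23}].
\end{equation}

Let $H=-\nabla^2\ell$, an $mp\times mp$ matrix. Its two partial traces are
\[
H^{\rm row}_{ab}=\sum_jH_{aj,bj},\qquad H^{\rm col}_{jk}=\sum_aH_{aj,ak}.
\]
In \eqref{eq:four}, take the four coordinates to be $aj,ak,bj,bk$, and sum over $a,b,j,k$. This yields
\begin{equation}\label{eq:identity}
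\E\|Q\|_F^2-\E\ip Q{H^{\rm col}}=\E\|H^{\rm row}\|_F^2+\E\sum_{a,b,j,k}H_{aj,bk}H_{ak,bj}.
\end{equation}

Compression enters here. The matrix $H^{\rm row}$ is only $m\times m$, and its expected trace is $q$, so $\E\|H^{\rm row}\|_F^2\ge q^2/m$. By Cauchy--Schwarz, the last sum in \eqref{eq:identity} is at least $-\|H\|_F^2$, and $\|H^{\rm col}\|_F^2\le m\|H\|_F^2$. The classical formula for the derivative of Fisher information under the heat flow is $q'=-\E\|H\|_F^2$ \citep[see][]{Vil00}. Therefore
\[
\frac{q^2}m\le\sigma^2+\sigma\sqrt{m|q'|}+|q'|.
\]

Put $q_0=q(1/2)$. If $q_0^2\le3m\sigma^2$ we are done. Otherwise $q^2>3m\sigma^2$ throughout $[1/4,1/2]$, since $q$ is nonincreasing. One of the last two terms is then at least $q^2/(3m)$, and so
\[
1\le|q'|\Big(\frac{9m^3\sigma^2}{q^4}+\frac{3m}{q^2}\Big).
\]
Integrating over $[1/4,1/2]$ gives $1/4\le3m^3\sigma^2/q_0^3+3m/q_0$. As $\sigma\ge1$, this implies $q_0\le Cm\sigma^{2/3}$.
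\end{proof}

\subsection{Proof of Theorem~\ref{thm:iso}(a)}

Fix $j\le p$. For $0\le\theta\le\rho$, consider the record covariance
\[
\Omega_\theta=I+\theta(e_je_{p+1}^T+e_{p+1}e_j^T)\succeq I/2.
\]
Its regression vector is $\theta e_j$, and both endpoints lie in $\G_0(\rho)$. Let $\psi_j$ be the probability of selecting $j$. Its expectation rises by at least $1/3$ between the endpoints. As in Section~\ref{sec:lower}, Pinsker's inequality gives $\rho^2\ge c/m$.

The matrix $\Phi D$ has $m$ independent $N(0,\Omega_\theta)$ rows and is independent of the mask. Represent it as $[U,w]/\sqrt2+E_\theta$, where $w\in\R^m$ is standard Gaussian. Lemma~\ref{lem:interp} with $t=1/2$ gives
\[
\frac d{d\theta}\E\psi_j=2\,\E[\ip{U_j}w\psi_j].
\]
The release is a function of $(Z_{1/2},w,E_\theta)$, and $(w,E_\theta)$ is independent of $(U,Z_{1/2})$. We may therefore replace $U_j$ by $\hat U_j=\E[U_j\mid Z_{1/2}]$. Cauchy--Schwarz bounds the derivative by $2(\E\|\hat U_j\|_2^2)^{1/2}$, so $\E\|\hat U_j\|_2^2\ge1/(36\rho^2)$. Sum over $j$, and use \eqref{eq:scores}, Lemma~\ref{lem:score} and Proposition~\ref{prop:heat}:
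\[
\frac p{18\rho^2}\le q(1/2)\le C\big(n\ve\sqrt m+m(n\ve)^{2/3}\big)=Cmr_*.
\]
Together with $\rho^2\ge c/m$, this proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:iso}(b)}

\paragraph{The mask.}
Put $m'=\lfloor cm/L\rfloor$ and $r=\min\{p,\lfloor cr_*/L^3\rfloor\}$. The hypothesis and $\rho\le3$ give $\min(p,n\ve)\ge m\ge CL^6$, so both $m'$ and $r$ are at least $CL$. Draw three independent matrices:
\begin{itemize}
\item a secret, uniformly random $m'\times n$ matrix $\Phi$ with orthonormal rows;
\item a public, uniformly random $p\times r$ matrix $B$ with orthonormal columns;
\item a secret symmetric $r\times r$ matrix $\Xi$, with independent $N(0,c_1/r)$ entries on and above the diagonal.
\end{itemize}
The constant $c_1$ is chosen first, so that $\|\Xi\|\le1/4$ except with probability $e^{-L}$. Let $\Gamma(\Xi)=\operatorname{diag}(I_r+\Xi,1)$ if $\|\Xi\|\le1/2$, and $\Gamma(\Xi)=I_{r+1}$ otherwise. Given $\Xi$, let $N=[N_X,N_Y]$ have $m'$ independent centered Gaussian rows with covariance $\Gamma(\Xi)$. Set
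\[
\Delta=\big[N_XB^T+\tau G'(I-BB^T),\ N_Y\big],\qquad\tau=R\sqrt{np}\,e^L,
\]
where $G'$ is an independent standard Gaussian matrix. The release is equivalent to $B$ together with
\[
[\tilde X,\tilde Y]=\Phi[XB,Y]+N\qquad\text{and}\qquad(\Phi X+\tau G')(I-BB^T).
\]

\paragraph{Recovery.}
Let $\hat\beta=\frac p{rm'}B\tilde X^T\tilde Y$. Given $B$ and $\Xi$, the rows of $[\tilde X,\tilde Y]$ are independent Gaussians. Their covariance has norm at most $5$, and their cross-covariance is $B^T\beta$.

Concentration for random projections and polarization give
\[
\|B^Te_j\|_2^2\le\frac{Cr}p,\qquad\Big|\frac pr(BB^T\beta)_j-\beta_j\Big|\le C\sqrt{\frac Lr},
\]
each with failure probability at most $e^{-3L}$. Bernstein's inequality and a union bound over $j$ then show that, with probability at least $1-1/n$,
\[
\|\hat\beta-\beta\|_\infty\le C\sqrt{\frac{pL}{rm'}}+C\sqrt{\frac Lr}\le C\sqrt{\frac{L^5}m\Big(1+\frac p{r_*}\Big)}<\frac\rho2.
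\]
Here we used $m'\le p$. Thresholding at $\rho/2$ recovers $S$.

\paragraph{Privacy.}
For data in the box, and given all other randomness, the last component of the release is within total variation distance $e^{-L}$ of $\tau G'(I-BB^T)$. It remains to compare the law of $[\tilde X,\tilde Y]$ given $B$ with its law when record $i$ is set to zero. We use at most three relations $\approx$ for this, so neighboring data sets are joined by at most eight.

Write $a=B^Tx_i$ and $v=(a,y_i)$. Except for an event of probability $e^{-L}$ over $B$, we have $\|v\|_2^2\le CrL$. Fix such a $B$. Let $F$ be $[XB,Y]$ with row $i$ set to zero. Its columns lie in an $(r+1)$-dimensional subspace orthogonal to $e_i$. Let $P$ be the projection onto this subspace, and condition on $\Phi P$. Then $\Phi F$ is fixed, and we must compare $N+\phi v^T$ with $N$, where $\phi=\Phi e_i$.

Put $n'=n-r-1\ge n/2$ and $A=(I-\Phi P\Phi^T)^{1/2}$. By rotation invariance, $\phi$ has the law of $A\omega/\sqrt{n'}$. Here $\omega$ consists of $m'$ coordinates of a uniform point on the sphere of radius $\sqrt{n'}$ in $\R^{n'}$. Also $\|A\|\le1$ and $\|I-A^2\|_F\le\sqrt{r+1}$.

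We first replace $\omega$ by a standard Gaussian vector, following \citet{DF87}. As a function of $z=\|\omega\|_2^2$, the ratio of the two densities is proportional to $(1-z/n')^{(n'-m'-2)/2}e^{z/2}$. Its logarithmic derivative is
\[
\frac{m'+2-z}{2(n'-z)}.
\]
Both laws give mass at least $1-e^{-3L}$ to the shell $|z-m'|\le C\sqrt{m'L}$. On this shell the log ratio varies by at most $Cm'L/n$. Its absolute value there is thus at most $Cm'L/n+Ce^{-3L}\le\ve/10$, which justifies the replacement.

Given $\Xi$, the matrix $N+\phi v^T$ is now Gaussian with covariance
\begin{equation}\label{eq:cov}
I_{m'}\otimes\Gamma(\Xi)+A^2\otimes vv^T/n'.
\end{equation}
If $m\le(n\ve)^{2/3}$, then $r_*\le2n\ve/\sqrt m$. The second term of \eqref{eq:cov} has Frobenius norm at most $C\sqrt{m'}\,rL/n\le c\ve/L$, and Lemma~\ref{lem:gauss} finishes the comparison.

If $m>(n\ve)^{2/3}$, then $r_*\le2(n\ve)^{2/3}$, and we absorb most of that term into $\Xi$. Since $\|a\|_2^2/n'\le1/4$, on the event $\|\Xi\|\le1/4$ the covariance \eqref{eq:cov} differs from $I_{m'}\otimes\Gamma(\Xi+aa^T/n')$, in Frobenius norm, by at most
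\[
\frac{\sqrt{r+1}\,\|v\|_2^2+\sqrt{m'}\,(2\|a\|_2|y_i|+y_i^2)}{n'}\le\frac{CL(r^{3/2}+\sqrt{m'r})}n\le\frac{c\ve}L.
\]
Lemma~\ref{lem:gauss} lets us make this substitution. Finally, $\|aa^T/n'\|_F\sqrt{r/c_1}\le CLr^{3/2}/n\le c\ve/L$. The mean shift part of the same lemma shows that the laws of $\Xi+aa^T/n'$ and $\Xi$ are related by $\approx$. Post-processing completes the comparison with $N$.\qed

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lem:interp}, \ref{lem:dpmi} and~\ref{lem:corr}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
For small $|h|$, the law at $\theta+h$ is obtained by keeping $E_\theta$ and giving the rows of $G$ covariance $tI+h(e_je_k^T+e_ke_j^T)$. The log density of $G$ has derivative $t^{-2}\ip{G_j}{G_k}$ at $h=0$. This proves the identity.

For the second assertion, move the shift $E$ into the Gaussian density and differentiate along a matrix $F$ with $\|F\|_F=1$. The derivative is
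\[
\E\Big[\Psi(G+E)\big(\ip GF\ip{G_j}{G_k}-\ip{F_j}{G_k}-\ip{G_j}{F_k}\big)\Big].
\]
By Cauchy--Schwarz its absolute value is at most $\sqrt n+2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dpmi}]
By independence and the chain rule, $I(\xi;Z)\le\sum_iI(\xi_i;Z\mid\xi_{-i})$. Fix $i$ and $\xi_{-i}$. Let $\pi$ be the law of $\xi_i$, let $P_x$ be the law of $Z$ given $\xi_i=x$, and put $\bar P=\sum_x\pi(x)P_x$. The ratio $\Lambda=dP_x/d\bar P$ satisfies $\Lambda\le1/\pi(x)$. Privacy gives
\[
\E_{\bar P}(\Lambda-e^\ve)_+\le\delta,\qquad\E_{\bar P}(1-e^\ve\Lambda)_+\le\delta.
\]
The divergence of $P_x$ from $\bar P$ is $\E_{\bar P}\varphi(\Lambda)$, where $\varphi(\Lambda)=\Lambda\log\Lambda-\Lambda+1$. Using $2e^\ve-1\le e^{2\ve}$, we have
\[
\varphi(\Lambda)\le\begin{cases}
1-\Lambda\le2(1-e^\ve\Lambda),&\Lambda<e^{-2\ve},\\
(\Lambda-1)^2\le C\ve^2,&e^{-2\ve}\le\Lambda\le e^{2\ve},\\
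(\Lambda-1)\log\Lambda\le2(\Lambda-e^\ve)\log(1/\pi(x)),&\Lambda>e^{2\ve}.
\end{cases}
\]
So the divergence is at most $C\ve^2+2\delta(1+\log(1/\pi(x)))$. Average over $x$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
For a fixed zero-diagonal $M$ and one row $g$ of $\bar G$, the Hanson--Wright bound \citep{RV13} states that $\log\E e^{\lambda g^TMg}\le C\lambda^2\|M\|_F^2$ whenever $|\lambda|\le c/\|M\|$. Apply it to all $n$ rows, under the product of the marginal laws of $\bar G$ and $M$. The variational formula for relative entropy gives
\[
\E\ip M{\bar G^T\bar G}\le\iota/\lambda+Cn\lambda d^2,\qquad0<\lambda\le c/d.
\]
Optimizing over $\lambda$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $\eta=c\ve/L$. After a linear change of coordinates, the covariances are $I$ and $\operatorname{diag}(1+\lambda_i)$, with $\sum_i\lambda_i^2\le\eta^2$. The log likelihood ratio is
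\[
\frac12\sum_i\Big(\frac{\lambda_iz_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big).
\]
Under either law this is a Gaussian quadratic form with mean $O(\eta^2)$ and coefficient vector of Euclidean norm $O(\eta)$. By Bernstein's inequality its absolute value is at most $C\eta L\le\ve/10$, except with probability $e^{-L}$. For the mean shift, the log likelihood ratio is Gaussian with mean $O(\eta^2)$ and variance at most $\eta^2$. The same conclusion follows.\qed

\subsection{Proof of Lemma~\ref{lem:score}}

Write $G^TG=U^TU+G^T(I-\Phi^T\Phi)G$. Given the mask, the second term is independent of $U$ and has mean $(n-m)I$. By \eqref{eq:scores},
\[
\tilde Q:=tQ=\E[G^TG-nI\mid Z_t].
\]
Let $g_i$ be the rows of $G$, and put $F_i=\ip{\tilde Q}{g_ig_i^T-I}$. Then $\sigma^2:=\E\|\tilde Q\|_F^2=\sum_i\E F_i$.

Let $\mu$ be the joint law of $(g_i,Z_t)$, and let $\nu$ be the product of its marginals. The latter law arises by resampling record $i$ before the release. By privacy and the bound on the probability of clipping, the measures $(\mu-e^\ve\nu)_+$ and $(\nu-e^\ve\mu)_+$ each have mass at most
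\[
\delta'=\delta+4(np)^{-10}\le2(np)^{-4}.
\]
Their sum $\omega$ satisfies $\omega\le\mu+\nu$ and $|\mu-\nu|\le2\ve\nu+\omega$.

Under $\nu$, the variable $F_i$ has mean zero and variance $2\sigma^2$. Under either law, Cauchy--Schwarz and Jensen's inequality give
\[
\E F_i^2\le\big(\E\|G^TG-nI\|_F^4\big)^{1/2}\big(\E\|g_ig_i^T-I\|_F^4\big)^{1/2}\le Cnp^4.
\]
Consequently $\E_\mu F_i\le3\ve\sigma+C\sqrt{\delta'np^4}$. Summing over $i$ gives $\sigma^2\le3n\ve\sigma+C$. Since $n\ve\ge m\ge1$, we obtain $\sigma\le Cn\ve$.\qed

\subsection{Proof of Proposition~\ref{prop:universal}}\label{sec:universal}

An \emph{encoding} of a quantity $v$ is a finite random list of numbers, each an affine function of one entry of $D$, with two properties. A fixed decoder computes $v$ from the list. A fixed randomized map reproduces the law of the list from $v$ alone, within a prescribed total variation error. Neither map depends on $D$ or on any hidden parameters of $v$. All errors below can be made arbitrarily small.

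\paragraph{Monomials.}
We encode $\alpha x_1\cdots x_k+\zeta$, where the $x_l$ are entries of $D$. The hidden parameters are $\zeta\in\R$ and $\alpha$, which ranges over a known bounded set. For $k\le1$ we list the quantity itself. For $k\ge2$ put $x=\alpha x_1$ and $w=x_2\cdots x_k$. Following \citet{AIK14}, consider
\[
z_1=x+u_1,\quad z_2=w+u_2,\quad z_3=u_1w+u_3,\quad z_4=u_2x+u_1u_2-u_3-\zeta.
\]
Then $z_1z_2-z_3-z_4=xw+\zeta$. Take independent $u_1,u_2$ uniform on a long interval and $u_3$ uniform on a much longer one. The law of $(z_1,z_2,z_3)$ is then close to that of $(u_1,u_2,u_3)$, uniformly over the box. These three numbers and $xw+\zeta$ determine $z_4$. Now $z_1$ and $z_4$ are affine in $x_1$. By induction, $z_2$ and $z_3$ can be replaced by independent encodings, with $u_1,u_2,u_3$ as hidden parameters.

\paragraph{Polynomials.}
To encode $\sum_\mu\alpha_\mu x^\mu+\zeta$, draw independent $\zeta_\mu$ uniformly from a long interval. Encode each $\alpha_\mu x^\mu+\zeta_\mu$, and append $\zeta-\sum_\mu\zeta_\mu$. The encoded summands have nearly a fixed joint law. Together with the total, they determine the appended number.

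\paragraph{Procedures.}
Number the outputs of $\mathcal A$ as $0,\dots,J$, and let $\pi_o(D)=\mathbb P(\mathcal A(D)\le o)$. For $\omega$ uniform on $[0,1]$, the sum $\sum_{o<J}1\{\omega>\pi_o(D)\}$ has the law of $\mathcal A(D)$. Replace each indicator by a steep continuous ramp, and approximate the result uniformly by a polynomial $F(D,\omega)$. If $\zeta$ is uniform on $[-1/4,1/4]$, then $F(D,\omega)+\zeta$ is close in total variation to $\mathcal A(D)+\zeta$, uniformly in $D$. Encode $F(D,\omega)+\zeta$, with $\omega$ and $\zeta$ hidden.

Finally, realize each listed number $\alpha D_{ij}+u$ by a row $\alpha e_i^T$ of $\Phi$. In the corresponding row of $\Delta$, put $u$ in column $j$ and very large independent Gaussian noise elsewhere. All multipliers $\alpha$ are bounded, so those other entries are nearly independent of everything else.

Decoding and rounding reproduces $\mathcal A(D)$ within error $\eta$. The release is also within $\eta$ of a post-processing of $\mathcal A(D)$. It is therefore $(\ve,\delta+(1+e^\ve)\eta)$-private.\qed

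\section{Discussion}\label{sec:discussion}

Additive noise does make compressed regression private while preserving sparse recovery, but with an unknown design covariance only up to $p\approx\rho n\ve$. Within the range of Theorem~\ref{thm:lower}, no choice of projection or noise improves on the Gaussian mask by more than logarithmic factors.

Several questions remain. We have not determined the logarithmic factors, or whether the precision condition can be dropped when $m\le n$. Theorem~\ref{thm:iso} covers only projection masks, and we do not know the corresponding rate when $\Phi\Phi^T$ is itself secret. There is also a wide gap between the roughly $p$ rows that Theorem~\ref{thm:lower} requires when $p\gg n$ and the number used in Proposition~\ref{prop:universal}.

The proof of Theorem~\ref{thm:lower} suggests two places to look for positive results. A secret right factor in $\Phi DB+\Delta$ prevents one hint from serving for all pairs of variables. Also, the argument bounds the information in the hint but gives no efficient way to find it. It therefore does not exclude compressed masks that are private against computationally bounded observers.

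\begin{thebibliography}{99}\small

\bibitem[Applebaum et al.(2014)]{AIK14} B. Applebaum, Y. Ishai and E. Kushilevitz. How to garble arithmetic circuits. \emph{SIAM J. Comput.} 43, 2014.

\bibitem[Blocki et al.(2012)]{BBDS12} J. Blocki, A. Blum, A. Datta and O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. \emph{FOCS}, 2012.

\bibitem[Bun et al.(2014)]{BUV14} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[Cai et al.(2021)]{CWZ21} T. T. Cai, Y. Wang and L. Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. \emph{Ann. Statist.} 49, 2021.

\bibitem[Cheu and Ullman(2021)]{CU21} A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. \emph{STOC}, 2021.

\bibitem[Cuff and Yu(2016)]{CY16} P. Cuff and L. Yu. Differential privacy as a mutual information constraint. \emph{CCS}, 2016.

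\bibitem[Diaconis and Freedman(1987)]{DF87} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 1987.

\bibitem[Duncan and Pearson(1991)]{DP91} G. Duncan and R. Pearson. Enhancing access to microdata while protecting confidentiality: prospects for the future. \emph{Statist. Sci.} 6, 1991.

\bibitem[Dwork et al.(2006)]{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[Dwork et al.(2014)]{DTTZ14} C. Dwork, K. Talwar, A. Thakurta and L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.

\bibitem[Dwork et al.(2015)]{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem[Gu and Cai(2026)]{GC26} J. Gu and T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.

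\bibitem[Kamath et al.(2022)]{KMS22} G. Kamath, A. Mouzakis and V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. \emph{NeurIPS}, 2022.

\bibitem[Kenthapadi et al.(2013)]{KKMM13} K. Kenthapadi, A. Korolova, I. Mironov and N. Mishra. Privacy via the Johnson--Lindenstrauss transform. \emph{J. Privacy and Confidentiality} 5, 2013.

\bibitem[Kumar et al.(2026)]{KPST26} S. Kumar, S. Pandey, P. Sarkar and K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951, 2026.

\bibitem[Lev et al.(2026)]{Lev26} O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett and A. C. Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545, 2026.

\bibitem[Loh and Wainwright(2012)]{LW12} P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 2012.

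\bibitem[Rudelson and Vershynin(2013)]{RV13} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.

\bibitem[Sheffet(2017)]{She17} O. Sheffet. Differentially private ordinary least squares. \emph{ICML}, 2017.

\bibitem[Thakurta and Smith(2013)]{TS13} A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the lasso. \emph{COLT}, 2013.

\bibitem[Ting et al.(2008)]{TFT08} D. Ting, S. Fienberg and M. Trottini. Random orthogonal matrix masking methodology for microdata release. \emph{Int. J. Information and Computer Security} 2, 2008.

\bibitem[Villani(2000)]{Vil00} C. Villani. A short proof of the ``concavity of entropy power''. \emph{IEEE Trans. Inform. Theory} 46, 2000.

\bibitem[Xu and Raginsky(2017)]{XR17} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.

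\bibitem[Zhang et al.(2026)]{Zha26} Y. Zhang, J. Tuo, M. Ding, Y. Ma and D. Wang. On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822, 2026.

\bibitem[Zhou et al.(2007)]{ZLW07} S. Zhou, J. Lafferty and L. Wasserman. Compressed regression. arXiv:0706.0534, 2007.

\bibitem[Zhou et al.(2009)]{ZLiW09} S. Zhou, K. Ligett and L. Wasserman. Differential privacy with compression. \emph{ISIT}, 2009.

\end{thebibliography}
\end{document}
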